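# Self-Calibration Theory for Through-the-Wall Radar Human Activity Recognition: Pose Identifiability and Transfer from Unlabeled Echoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A through-the-wall radar (TWR) recognizer is usually deployed on an unknown person, from an unknown view, and behind an unknown wall. The existing bound for TWR human activity recognition (HAR) pays for the mismatch in each of these factors. In this paper, conditions are given under which unlabeled echoes remove all three payments. The body is modeled as a tree of rigid bones, and the echo as a sum of unknown analytic responses, one per joint. No propagation law is assumed. The body must move in all its degrees of freedom, the echo map must be an embedding, and the first and second derivatives of the responses must be linearly independent at one pose. First, the unlabeled echoes are proved to determine the skeleton and every three-dimensional pose up to one similarity. Then, for a known tree and under quantitative versions of these conditions, $n$ frames with sufficiently small noise $\sigma$ are shown to recover the poses in a compact connected region with error $O(\sigma+e^{-cn^{1/9}})$. The constants depend on the domain and are not explicit. Next, a target-risk bound is derived whose only shift term is a difference in how the activities are performed. Finally, for walls that act as unknown channel filters, three non-collinear antennas are shown to supply the required independence, whereas every collinear array admits targets on which no learner beats chance.

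## I. Introduction

TWR HAR infers what a person is doing from echoes that have crossed a wall. Its accuracy drops when the person, the view, or the wall differs from that used in training. Gao [1] placed these three effects in one learning model. The target risk was bounded by the source risk, a complexity term, a joint approximation term, and three shift terms proportional to the physical distances between source and target. Multiple-input multiple-output (MIMO) sensing and lower bounds were left open. Behind the analysis lies a more basic question: is the loss caused by these shifts inherent in the measurement, or can it be removed when nothing about the deployment is known?

Discrepancy bounds [2] and bounds on the number of training domains [3] do not settle this question, because they do not use the way in which an echo is formed. Radio-based pose estimators offer a natural shift-free representation, but they are trained with cameras or motion capture [4], [5]. In vision, rigidity has long been used to recover structure [6], [7] and to calibrate cameras [8]. Those methods start from tracked points and a known form of projection. Behind an unknown wall, neither is available.

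In this paper, the moving body is used to calibrate the channel. Only two physical facts are needed: echoes add, and bones keep their length. Superposition allows the joints to be separated through the curvature of the set of echoes. Constant bone length then forces the unknown coordinates of all joints to be Euclidean.

The closest result is the identifiability theorem of Lachapelle et al. [9] for additive decoders, and the independence condition used here is their "sufficient nonlinearity". Their theorem needs a latent support of full dimension, which rigid bones exclude. It determines each latent block only up to an arbitrary diffeomorphism, and it gives no finite-sample rate. Here the support has codimension equal to the number of bones, and the ambiguity is reduced to a single similarity. The second step of the argument is a local, smooth form of the Beckman–Quarles theorem [10], for which a direct proof is included. Reading structure from a second fundamental form is a classical idea [11].

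The contributions are as follows.

1. **Pose Identifiability:** If the echo map embeds a connected open set of poses and the independence condition holds at one of them, the set of echoes determines the skeleton and the poses up to a similarity (Theorem 1). Versions for fluctuating reflectivities and for the inner joints of solid limbs are also proved (Theorem 2).
2. **Stable Self-Calibration:** Under assumptions (A1)–(A4) below, of order $\log^9(1/\sigma)$ unlabeled frames give pose error $O(\sigma)$ for small $\sigma$. This is the order attainable with a known channel, and the exponent does not depend on the number of joints (Theorem 3).
3. **Transfer without Physical Shift Terms:** Under the same assumptions in both domains, a target-risk bound holds with no distance between bodies, views, or walls, and with no joint approximation term (Theorem 4).
4. **Antenna Threshold:** In the MIMO form of the wall model of [1], three non-collinear antennas supply the independence condition. With a collinear array, and in particular with the single channel of [1], an error of $1/2$ can be unavoidable (Theorem 5).

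Section II formulates the problem. Section III proves the identifiability, stability, and risk results. Section IV treats antenna configurations and discusses the scope of the theory. Section V concludes.

## II. TWR-HAR Problem Formulation

### A. Indoor Human Kinematic Model

The skeleton is a tree with joints $1,\dots,M$, where $M\ge2$, with bone set $\mathcal E$ and bone lengths $l_{jk}>0$. A scatterer is placed at each joint, as in the 13-joint model of [12]. The poses form the manifold

$$\mathcal M_l=\{r\in(\mathbb R^3)^M:\ |r_j-r_k|=l_{jk}\ \text{for } jk\in\mathcal E\}.$$

It is parametrized by the position of any one joint and the $M-1$ bone directions, so its dimension is $2M+1$. Its tangent space is

$$T_r=\{v:\ (r_j-r_k)\cdot(v_j-v_k)=0\ \text{for } jk\in\mathcal E\}.$$

The covectors belonging to joint $m$ form the space

$$E_m=\{v\mapsto w\cdot v_m:\ w\in\mathbb R^3\}\subset T_r^*.$$

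Since the whole body can be translated, $E_m$ has dimension three and consists of the covectors that vanish whenever $v_m=0$. Since any joint can move while another is held fixed, the spaces $E_m$ are distinct.

A *similarity* is a map $S(x)=t+|S|Qx$, where $Q$ is orthogonal and $|S|>0$ is the scale. An *infinitesimal similarity* is a vector field $s(x)=t+Zx+\alpha x$, where $Z$ is antisymmetric.

### B. TWR Echo Model

Let $\Omega\subset\mathbb R^3$ be a compact box containing the activity area. One frame, with all channels and frequencies stacked, is

$$z=F(r)+\nu,\qquad F(r)=\sum_{m=1}^M G_m(r_m),\qquad |\nu|\le\sigma. \tag{1}$$

Each $G_m$ is an unknown real-analytic map from a neighborhood of $\Omega$ to $\mathbb C^D\cong\mathbb R^{2D}$. It absorbs the waveform, the antenna positions and patterns, the wall, the multipath, and the reflectivity of joint $m$. Static clutter is absorbed in $G_1$. Time-harmonic fields are analytic in air away from their sources, so the wall and the room may have any structure. The notation $\nabla F(r)v=\sum_m\nabla G_m(r_m)v_m$ is used for all $v\in(\mathbb R^3)^M$.

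A pose is called *rich* if the $9M$ vectors $\partial^\beta G_m(r_m)$, with $1\le|\beta|\le2$, are linearly independent over $\mathbb R$. It is called *strongly rich* if the $10M$ vectors with $|\beta|\le2$ are linearly independent over $\mathbb C$. Both conditions are open.

At a rich pose, for every joint $m$ and every $w\in\mathbb R^3$, there is a real-linear functional $\lambda$ such that

$$\lambda G_k(r_k+y)=\lambda G_k(r_k)+\delta_{km}(w\cdot y)^2+O(|y|^3),\qquad k=1,\dots,M. \tag{2}$$

### C. Self-Calibrated Feature Representation

A domain consists of bone lengths $l$, responses $G_m$, and a law of poses on an open set $O\subset\mathcal M_l\cap(\operatorname{int}\Omega)^M$. The finite-sample results use the following assumptions, with a constant $B\ge1$.

- **(A1)** Each $l_{jk}$ lies in $[1/B,B]$. Each $G_m$ extends holomorphically to the complex $1/B$-neighborhood of $\Omega$ and is bounded there by $B$.
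- **(A2)** $|r-r'|\le B|F(r)-F(r')|$ for all $r,r'\in O$.
- **(A3)** For every $m$ and $x$, the rich poses are dense in $\{r\in O:r_m=x\}$.
- **(A4)** The calibration poses $r^1,\dots,r^n$ are independent draws from a continuous positive density on $O$.

Assumption (A2) says that the pose could be recovered stably if the channel were known. Both (A2), for some $B$, and (A3) hold on a small neighborhood of any rich pose.

The learner knows the tree, $\Omega$, $B$, and $\sigma$. It receives the unlabeled calibration frames $z^1,\dots,z^n$, followed by any further frames that are to be decoded. The *self-calibration program* asks for lengths $\hat l$ and responses $\hat G_m$ satisfying (A1), and for poses $\hat r^i\in\mathcal M_{\hat l}\cap\Omega^M$, such that

$$\Big|\sum_m\hat G_m(\hat r^i_m)-z^i\Big|\le\sigma,\qquad |\hat r^i-\hat r^{i'}|\le B\big(|z^i-z^{i'}|+2\sigma\big) \tag{3}$$

for all $i,i'$. The true model is feasible by (A2). Any feasible point may be returned.

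### D. Domain and Risk Definitions

A trial consists of $L_t$ frames and an activity label $A$. Its descriptor $\psi$ is the array of unit vectors $(r_j(t)-r_k(t))/l_{jk}$, over all times and all ordered pairs of adjacent joints. The estimate $\hat\psi$ is computed in the same way, after the frames of the trial have been appended to the calibration frames of its own domain and (3) has been solved.

Each hypothesis $h\in\mathcal H$ has a loss $\ell_h(\psi,a)\in[0,B_\ell]$ that is $\Lambda$-Lipschitz in $\psi$. The loss is required to be invariant under a common orthogonal map of all the unit vectors, and under automorphisms of the tree. For example, a bounded-weight network of [1] may be applied to the Gram matrix of $\psi$, with its scores averaged over the automorphisms.

The target risk, and the empirical risk on $N$ independent labeled source trials, are

$$\mathcal L_{\rm tar}(h)=\mathbb E_{\rm tar}\,\ell_h(\hat\psi,A),\qquad \widehat{\mathcal L}_{\rm src}(h)=\frac1N\sum_{i=1}^N\ell_h(\hat\psi_i,A_i).$$

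The *behavioral shift* is defined from the true descriptors by

$$\Delta_{\rm beh}=\sup_{h\in\mathcal H}\big|\mathbb E_{\rm tar}\,\ell_h(\psi,A)-\mathbb E_{\rm src}\,\ell_h(\psi,A)\big|.$$

It vanishes when labels and bone directions have the same joint law in both domains, up to rotation. Bone lengths, reflectivities, views, and walls do not enter it.

## III. Self-Calibration and Generalization under Unknown TWR Domain Shifts

### A. Identifiability of the Pose

The first lemma locates the rank-one Hessians of additive functions. The Hessian at a critical point does not depend on the coordinates, so it can be compared between two models of the same echoes.

**Lemma 1.** Let $f(r)=\sum_k a_k(r_k)$ with each $a_k$ of class $C^2$. Suppose that the restriction of $f$ to $\mathcal M_l$ has a critical point, with Hessian $H$.

(i) If $H(v,v)=\xi(v)^2$ for a covector $\xi$, then $\xi\in E_m$ for some $m$.

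(ii) If $H(v,v)=(w\cdot v_m)\,\eta(v)$, where $w\neq0$ is parallel to no bone at $m$, then $\eta\in E_m$.

*Proof.* With Lagrange multipliers $\mu_{jk}$,

$$H(v,v')=\sum_k\nabla^2a_k[v_k,v'_k]-\sum_{jk\in\mathcal E}\mu_{jk}(v_j-v_k)\cdot(v'_j-v'_k).$$

Deleting a bone $jk$ splits the tree into two sides. Let $T^{j|k}$ be the space of tangent vectors supported on the side containing $j$. For $v\in T^{j|k}$ and $v'\in T^{k|j}$, only one term survives:

$$H(v,v')=\mu_{jk}\,v_j\cdot v'_k. \tag{4}$$

Each side can be translated perpendicularly to the bone, so $v_j$ and $v_k'$ both range over the plane orthogonal to it. Hence the bilinear form (4) has rank zero or two. Moreover,

$$\{v\in T_r:v_m=0\}=\bigoplus_{k:\,km\in\mathcal E}T^{k|m}. \tag{5}$$

In case (i), the form (4) equals $\xi(v)\xi(v')$. It has rank at most one and therefore vanishes. Thus $\xi$ vanishes on $T^{j|k}$ or on $T^{k|j}$. Orient each bone away from a side on which $\xi$ vanishes. A finite oriented tree has a sink $m$, and (5) gives $\xi\in E_m$.

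In case (ii), take $j=m$. The form (4) equals $\frac12(w\cdot v_m)\eta(v')$, so it vanishes for the same reason. Since $w\cdot v_m$ is not identically zero on $T^{m|k}$, the covector $\eta$ vanishes on $T^{k|m}$. This holds for every neighbor $k$, and (5) applies. ∎

The next lemma shows that a single bone, moved by an arbitrarily small amount, determines the Euclidean structure near its ends.

**Lemma 2.** Let $|y_0-x_0|=l>0$. Consider all pairs $(x,y)$ near $(x_0,y_0)$ with $|y-x|=l$, and $C^2$ maps into $\mathbb R^3$.

(i) If $D\Phi$ is invertible and $|\Psi(y)-\Phi(x)|$ is a positive constant, then $\Phi$ near $x_0$ and $\Psi$ near $y_0$ are the same similarity.

(ii) If $(q(y)-p(x))\cdot(y-x)$ equals a constant $\gamma$, then $p$ near $x_0$ and $q$ near $y_0$ are the same infinitesimal similarity, with $\alpha=\gamma/l^2$.

*Proof.* Write $e=y-x$, and let $a$ be a unit vector orthogonal to $e$.

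(i) Rescale so that both lengths equal one. Put $L=D\Phi(x)$ and $L^\sharp=L^{-\top}$. Moving $x$ in the direction $a$ with $y$ fixed shows that $\Psi(y)-\Phi(x)$ is orthogonal to $La$. Hence, for a locally constant sign $\epsilon$,

$$\Psi(x+e)=\Phi(x)+\epsilon\,\frac{L^\sharp e}{|L^\sharp e|}. \tag{6}$$

Differentiate (6) along $(\delta x,\delta e)=(a,-a)$, which leaves $y$ fixed, and take the inner product with $La$. Since $La\cdot L^\sharp e=0$ and $La\cdot L^\sharp a=1$,

$$|L^\sharp e|\,|La|^2=\epsilon-\epsilon\,La\cdot(\partial_aL^\sharp)e .$$

For fixed $x$, both sides are analytic on the connected manifold of orthonormal pairs $(e,a)$. They agree on an open subset, and hence everywhere. Averaging over $\pm e$ gives $|L^\sharp e|\,|La|^2=\epsilon$.

Thus $\epsilon=1$, and $|La|$ is the same for all unit vectors $a\perp e$. Any two unit vectors are orthogonal to a common $e$, so $L$ is an orthogonal matrix times some $\rho>0$. The identity now reads $\rho=1$. A $C^2$ map with orthogonal derivative is locally an isometry, and (6) becomes $\Psi(x+e)=\Phi(x+e)$.

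(ii) Subtract $\gamma/l^2$ times the identity field from $p$ and $q$, and rescale, so that $\gamma=0$ and $l=1$. Put $L=Dp(x)$. Moving $x$ as before gives

$$q(x+e)=p(x)-L^\top e+(e\cdot Le)e .$$

Differentiation along $(a,-a)$, followed by the inner product with $a$, gives

$$2\,a\cdot La-e\cdot Le=e\cdot(\partial_aL)a .$$

Analytic continuation and averaging over $\pm e$ yield $2\,a\cdot La=e\cdot Le$ for all orthonormal pairs. Exchanging $a$ and $e$ shows that both sides vanish. Thus $Dp$ is antisymmetric everywhere, and is therefore locally constant. Finally, $q(x+e)=p(x)+Le=p(x+e)$. ∎

**Lemma 3.** (i) If $\sum_ka_k(r_k)$ is constant on an open subset of $\mathcal M_l$, with each $a_k$ of class $C^1$, then each $a_k$ is locally constant on the positions taken by joint $k$.

(ii) If $r$ is rich, $s$ is an infinitesimal similarity, and $\nabla G_m\,s$ is constant near $r_m$, then $s=0$.

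*Proof.* (i) Let $k$ be a leaf attached to $j$. Moving $r_k$ alone shows that $\nabla a_k(r_k)$ is parallel to $r_k-r_j$. With $r_k$ fixed, this direction can be varied over an open set. Hence $\nabla a_k=0$. Remove the leaf and repeat.

(ii) Differentiation gives $\nabla^2G_m[s(r_m),y]+\nabla G_m(Ds)y=0$ for every $y$. By richness, $s(r_m)=0$ and $Ds=0$. ∎

**Theorem 1.** Let $F$ and $F'$ be two echo maps of the form (1), with possibly different trees and bone lengths. Suppose that they embed open sets of poses $O$ and $O'$, and that $F(O)=F'(O')$. If $O$ is connected and contains a rich pose, then there are a tree isomorphism $\pi$ and a similarity $S$ such that

$$F(r)=F'(r')\quad\Longrightarrow\quad r'_{\pi(m)}=S(r_m)\ \text{ for all } m,\qquad r\in O,\ r'\in O'.$$

Moreover, $G'_{\pi(m)}\circ S-G_m$ is constant on $\{r_m:r\in O\}$.

*Proof.* The map $F'^{-1}\circ F$ is an analytic diffeomorphism, so both trees have $M$ joints. Use this map to identify $O$ with $O'$, and work on a small neighborhood consisting of rich poses.

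Fix such a pose, a joint $m$, and a vector $w$, and take $\lambda$ from (2). The function $\lambda F$ has a critical point there, with Hessian $2(w\cdot v_m)^2$. It equals $\lambda F'$, which is additive in the second model. Lemma 1(i) therefore gives $E_m\subset\bigcup_kE'_k$.

A vector space contained in a finite union of subspaces lies in one of them. Hence $E_m=E'_{\pi(m)}$ for some $\pi(m)$. The spaces $E_m$ are distinct, so $\pi$ is a bijection. For fixed $m$, the conditions $E_m=E'_k$ are closed and mutually exclusive, so $\pi$ is locally constant. The submersions $r_m$ and $r'_{\pi(m)}$ thus have the same local fibers, and

$$r'_{\pi(m)}=\Phi_m(r_m)$$

for analytic local diffeomorphisms $\Phi_m$.

If $j$ and $k$ are adjacent, the map $r\mapsto(r_j,r_k)$ has rank five. Otherwise it has rank six wherever the bones between $j$ and $k$ are not all parallel, which is a dense condition. Hence $\pi$ maps bones to bones and is a tree isomorphism.

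For every bone $jk$, the distance $|\Phi_j(r_j)-\Phi_k(r_k)|$ is constant. By Lemma 2(i), $\Phi_j$ and $\Phi_k$ are the same similarity. Since the tree is connected, all the $\Phi_m$ equal one similarity $S$. The identity $r'_{\pi(m)}=S(r_m)$ extends to all of $O$ by analyticity. The last assertion follows from Lemma 3(i). ∎

At the population level, independent Gaussian noise of known covariance does not destroy this conclusion, whatever its power. Suppose that the poses have positive densities and that the two laws of noisy frames agree. Division of characteristic functions shows that the noiseless laws agree. The two echo sets are then relatively open and dense in a common support. Rich poses are dense in $O$ by analyticity, so Theorem 1 applies to every component of the intersection of the echo sets.

The next theorem relaxes two idealizations of the scattering model.

**Theorem 2.** In either setting below, let two models of the same type embed open sets of states analytically onto the same echo set. Let the state set of the first model be connected.

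(i) *Fluctuating reflectivities.* The state is $(r,\varrho)\in\mathcal M_l\times(\mathbb C\setminus\{0\})^M$, and $F=b+\sum_m\varrho_mG_m(r_m)$ with $b$ constant. If one state of the first model has a strongly rich pose, then the poses agree up to a tree isomorphism and a similarity.

(ii) *Solid limbs.* Each bone carries a rigid finite cloud of scatterers, which may twist freely about the bone, and $F$ is the sum of their responses. Suppose that in the first model no cloud lies on a quadric surface, that one state is rich with the scatterers in place of the joints, and that at least two joints are not leaves. Then the non-leaf joints agree up to a relabeling and a similarity.

*Proof.* (i) Attach $\varrho_k$ to joint $k$. The proof of Lemma 1(i) then shows that $\xi$ depends only on $(v_k,\delta\varrho_k)$ for some $k$. Since $\lambda F'$ is affine in $\varrho'_k$, its Hessian vanishes in the reflectivity directions, and so does $\xi$. Hence $\xi\in E'_k$.

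Strong richness provides a complex-linear functional that maps the second-order Taylor polynomial of $\varrho_mG_m$ to $(w\cdot y)^2$ and those of the other $G_k$ to zero. Its real part replaces $\lambda$ in the proof of Theorem 1.

(ii) The state manifold has dimension $3M$, so the two models have equally many limbs. Let $E_e$ be the six-dimensional space of covectors that depend only on the motion of limb $e$. At a rich state, let $\mathcal Q$ be the linear space of Hessians of those functions $\lambda F$ that are critical there.

Suppose $\xi^2\in\mathcal Q$. When a joint is held fixed, the branches at that joint move independently, and $\lambda F$ is a sum over them. Thus $\xi(v)\xi(v')=0$ for motions of different branches, and $\xi$ is nonzero on at most one branch. Let each joint select an incident bone such that $\xi$ vanishes on all its other branches. There are $M$ joints and $M-1$ bones, so some bone $e$ is selected by both its ends. Then $\xi\in E_e$. The same argument applies in the second model.

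For a point $p$ attached to limb $e$, let $\xi_{p,w}(v)$ be the inner product of $w$ with the velocity of $p$. This covector is affine in $p$. By (2), $\xi_{p,w}^2\in\mathcal Q$ whenever $p$ is a scatterer. Modulo $\mathcal Q$, this square is a polynomial of degree at most two in $p$ that vanishes on the cloud. It therefore vanishes for all $p$.

The polynomial family $\xi_{p,w}$ thus lies in the finite union of the spaces $E'_{e'}$, and hence in one of them. It spans $E_e$. Consequently $E_e=E'_{\pi(e)}$ for a locally constant bijection $\pi$.

Two limbs sharing a joint $m$ have nine degrees of freedom together, so their spaces intersect in $E_m$. Two other limbs have at least eleven, so their spaces intersect in dimension at most one. The spaces $E_m$ of the non-leaf joints therefore correspond in the two models. Two such joints are adjacent exactly when their spaces lie in a common $E_e$. These joints form a subtree, and Lemma 2(i) and analyticity finish the proof as before. ∎

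### B. Stability from Finitely Many Unlabeled Frames

Throughout this subsection, (A1)–(A4) are assumed. Fix a connected compact set $\mathcal K\subset O$, and a connected open set $W\supset\mathcal K$ whose closure is a compact subset of $O$. The constants $C,c>0$ may change from line to line.

The first step is to choose windows for the joints so that their boundary points are controlled from the interior.

**Lemma 4.** There are connected sets $U_m\subset\mathbb R^3$, each a finite union of open balls, with two properties. First, $r_m\in U_m$ for all $r\in\mathcal K$. Second, every $x\in\overline{U}_m$ equals $r_m$ for some $r\in W$ with $r_k\in U_k$ for all $k\ne m$.

*Proof.* Suppose first that $\mathcal K=\{r^0\}$. Choose a root, and take a small ball around its position. Suppose $U_j$ has been chosen and $k$ is a child of $j$. Let $\Theta$ be a small open cap around $r^0_k-r^0_j$ on the sphere of radius $l_{jk}$.

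For every $x\in\overline U_j$, there are $\theta,\theta'\in\Theta$ with $x+\theta-\theta'\in U_j$. Indeed, if $x$ is on the boundary of one of the balls, choose $\theta$ not parallel to its normal. Then choose $\theta'$ close to $\theta$ so that $\theta-\theta'$ points strictly inward.

Thus $x+\Theta$ meets the connected open set $U_j+\Theta$. By compactness, there is a connected finite union of balls $U_k\ni r^0_k$ such that

$$\overline U_k\subset U_j+\Theta,\qquad \overline U_j\subset U_k-\Theta .$$

These inclusions extend any $x\in\overline U_m$ along the tree to a pose whose other joints lie in the open windows. That pose lies in $W$ if the root ball and the caps are small.

In general, cover $\mathcal K$ by finitely many of the resulting neighborhoods $\prod_mU_m$, and take unions joint by joint. Each union is connected, because it covers the connected set $\{r_m:r\in\mathcal K\}$ and each of its pieces meets that set. ∎

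Put $\mathcal N=\{r\in W:r_m\in U_m\text{ for all }m\}$. A perturbation of the model is an element $u=(g,\gamma)$ of the real Banach space

$$X=\prod_mC(\overline U_m;\mathbb C^D)\times\mathbb R^{\mathcal E},$$

equipped with the maximum norm. Here $g_m$ perturbs $G_m$, and $\gamma_{jk}$ perturbs $l_{jk}^2/2$.

Let $V(r)\gamma$ be the least-norm solution $v$ of $(r_j-r_k)\cdot(v_j-v_k)=\gamma_{jk}$. Let $P(r)$ be the orthogonal projector onto the orthogonal complement of $\nabla F(r)T_r$. It is smooth, because (A2) makes $\nabla F$ injective on $T_r$. The part of the perturbation that no change of pose can explain is

$$\mathcal Ru(r)=P(r)\Big[\sum_mg_m(r_m)+\nabla F(r)V(r)\gamma\Big].$$

The perturbations caused by similarities and by exchanges of constants form the space

$$X_0=\Big\{g_m=\nabla G_m\,s-b_m,\ \ \gamma_{jk}=-\alpha l_{jk}^2\ :\ \sum_mb_m=0\Big\}.$$

By Lemma 3(ii), the parametrization of $X_0$ by $(s,b)$ is injective. Fix a bounded projection $\Pi$ of $X$ onto $X_0$.

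For each $m$, write a pose as $(x,e)$, where $x=r_m$ and $e$ lists the bone directions. By Lemma 4, there is a smooth weight $\kappa_m(x,e)\ge0$, compactly supported in $\{r\in W:r_k\in U_k\text{ for }k\neq m\}$, such that $\kappa_m(x,\cdot)\not\equiv0$ for every $x\in\overline U_m$. Define

$$[u]=\max_m\ \sup_{x\in\overline U_m}\int\kappa_m(x,e)\,|\mathcal Ru(x,e)|\,de .$$

The next estimate loses no derivatives. Its proof follows the compactness pattern familiar from Korn's inequality.

**Lemma 5.** Every $u\in X$ satisfies $\|u\|\le C([u]+\|\Pi u\|)$.

*Proof. Step 1: Coercivity at each joint.* The matrix $Y_m(x)=\int\kappa_mP\,de$ is positive definite for $x\in\overline U_m$. To see this, let $y$ be a null vector. Then $y=\nabla F(r)v(r)$, with $v(r)\in T_r$ smooth, on a nonempty open subset of the fiber $\{r_m=x\}$. By (A3), this subset may be taken to consist of rich poses.

Differentiation along $t\in T_r$ with $t_m=0$ gives

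$$\sum_k\nabla^2G_k[v_k,t_k]+\sum_k\nabla G_k\,\partial_tv_k=0 .$$

By richness, the symmetric product of $v_k$ and $t_k$ vanishes, and $\partial_tv_k=0$, for every $k$. For $k\ne m$, one can choose $t_k\ne0$, so $v_k=0$. The vector $v_m$ is then locally constant on the fiber and orthogonal to a bone whose direction varies over an open set. Hence $v_m=0$ and $y=0$.

*Step 2: Smoothing by the other joints.* Define a bounded operator $K$ on $X$ that leaves $\gamma$ unchanged and replaces $g_m$ by

$$-Y_m(x)^{-1}\int\kappa_mP\Big[\sum_{k\ne m}g_k(r_k)+\nabla F\,V\gamma\Big]de .$$

Then

$$\|u-Ku\|\le C[u]. \tag{7}$$

The displayed formula makes sense on a neighborhood of $\overline U_m$, and it evaluates each $g_k$ only on a fixed compact subset of $U_k$. After smooth cutoffs are inserted, it is a smooth function depending linearly on $\gamma$, plus a sum of operators

$$g\longmapsto\int a(x,e)\,g\Big(x+\sum_il_ie_i\Big)de .$$

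Here $a$ is smooth and compactly supported, and the inner sum runs over a nonempty path in the tree.

Each such operator maps the Sobolev space $H^t$ boundedly into $H^{t+1}$ for $t\ge0$. Indeed, write $a(x,e)=\int e^{i\zeta'\cdot x}\hat a(\zeta',e)\,d\zeta'$. For fixed $\zeta'$, one obtains convolution with a measure. By stationary phase on the sphere [13, Ch. VIII], its Fourier transform is $O((1+|\zeta|)^{-1})$, with a constant that decays rapidly in $\zeta'$. Multiplication by $e^{i\zeta'\cdot x}$ costs only a power of $1+|\zeta'|$, so the integral over $\zeta'$ converges.

Since $H^5(\mathbb R^3)\subset C^3$, the operator $K^5$ maps $X$ boundedly into $C^3$ functions. In particular, it is compact.

*Step 3: Reduction to the kernel.* Suppose the lemma is false. Then there are unit vectors $u_i$ with $[u_i]\to0$ and $\Pi u_i\to0$. By (7), $u_i-K^5u_i\to0$. A subsequence therefore converges to a unit vector $u=K^5u$ of class $C^3$, with $[u]=0$ and $\Pi u=0$. It suffices to show that $u\in X_0$.

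On the open set $\mathcal N'=\bigcup_m\{\kappa_m>0,\ r_m\in U_m\}$, one has $\mathcal Ru=0$. Hence there is a $C^3$ field $v(r)$ with

$$\sum_kg_k(r_k)+\nabla F(r)v(r)=0,\qquad (r_j-r_k)\cdot(v_j-v_k)=\gamma_{jk}. \tag{8}$$

*Step 4: Identification of the kernel.* Let $r^0\in\mathcal N'$ be rich. Fix $m$ and a vector $w\neq0$ parallel to no bone at $m$. Take $\lambda$ from (2) at $r^0$, and put $a_k=\lambda G_k$. By (8),

$$-\sum_k\big[\lambda g_k(r_k)+\nabla a_k(r_k)\cdot v_k(r^0)\big]=\sum_k\nabla a_k(r_k)\cdot\big(v_k(r)-v_k(r^0)\big).$$

The left side is additive. By (2), the right side equals

$$2\,\big(w\cdot(r_m-r_m^0)\big)\,\big(w\cdot(v_m(r)-v_m(r^0))\big)+O(|r-r^0|^3).$$

Lemma 1(ii) gives $d(w\cdot v_m)\in E_m$. The admissible $w$ span $\mathbb R^3$, and the argument applies at all nearby poses. Thus $v_m$ is locally a function of $r_m$ alone.

By Lemma 2(ii) and the second identity in (8), all the $v_m$ equal one infinitesimal similarity $-s$, and $\gamma_{jk}=-\alpha l_{jk}^2$. Lemma 3(i) then gives $g_m=\nabla G_m\,s-b_m$ near $r_m^0$, with $\sum_mb_m=0$.

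By (A3), every point of $U_m$ is the $m$th joint of a rich pose in $\mathcal N'$. By Lemma 3(ii), the pair $(s,b_m)$ is determined by the germ of $g_m$ at that point. It is therefore locally constant on the connected set $U_m$, and hence constant. Any one pose $r^0$ shows that $s$ is common to all joints and that $\sum_m b_m=0$. Thus $u\in X_0$, so $u=\Pi u=0$, a contradiction. ∎

Let $X_d\subset X$ consist of the perturbations whose components $g_m$ are polynomials of degree at most $d$.

**Lemma 6.** Let $d=\lfloor c_1n^{1/9}\rfloor$, where $c_1>0$ is a sufficiently small constant. For large $n$, with probability at least $1-e^{-cn^{1/3}}$, every $u\in X_d$ satisfies

$$\|u\|\le C\Big(\|\Pi u\|+\max_{i\le n:\ r^i\in\mathcal N}|\mathcal Ru(r^i)|\Big).$$

*Proof.* It suffices to consider unit vectors for which $\|\Pi u\|$ is below a small constant. By Lemma 5, there are $m$ and $x_0\in\overline U_m$ at which $\varphi(x)=\int\kappa_m|\mathcal Ru|\,de$ is at least a positive constant.

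Markov's inequality on a ball [14] bounds the gradient of a polynomial of degree $d$ by $Cd^2$ times its maximum. Hence $\varphi$ is $Cd^2$-Lipschitz on a closed ball of $\overline U_m$ containing $x_0$. It follows that $\varphi\ge c$ on a subset of $U_m$ of volume at least $cd^{-6}$.

The function $|\mathcal Ru|$ is bounded, and the pose density is bounded below on $W$. There is therefore a constant $c_2>0$ such that

$$\mathbb P\big(r\in\mathcal N,\ |\mathcal Ru(r)|\ge2c_2\big)\ge cd^{-6}.$$

Since $\dim X_d\le Cd^3$, the vectors under consideration have a net of size $e^{Cd^3}$ that approximates $\mathcal Ru$ uniformly within $c_2$. The probability that some net point has no calibration pose in the displayed event is at most $\exp(Cd^3-cnd^{-6})$. This is at most $e^{-cn^{1/3}}$ for small $c_1$. Otherwise, the maximum in the statement is at least $c_2$ for all the vectors under consideration. ∎

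**Theorem 3.** Assume (A1)–(A4), and let $\mathcal K\subset O$ be compact and connected. There are constants $C,c,\sigma_0,n_0>0$, depending only on the domain, $\Omega$, $B$, and $\mathcal K$, with the following property.

For $n\ge n_0$, with probability at least $1-e^{-cn^{1/3}}$ over the calibration poses, the conclusion below holds for every $\sigma\le\sigma_0$, every finite list of further poses in $O$, and every choice of noise vectors of norm at most $\sigma$. For every feasible point of (3), there are a similarity $S$ and a tree automorphism $\pi$ such that

$$\big|S^{-1}(\hat r^i_{\pi(m)})-r^i_m\big|\le C\big(\sigma+e^{-cn^{1/9}}\big)\qquad\text{for all } m \text{ and all } i \text{ with } r^i\in\mathcal K .$$

*Proof.* Work on the event that the conclusion of Lemma 6 holds and that every point of $\overline W$ is within $1/\log n$ of a calibration pose. By (A4) and a union bound over a net, the second requirement fails with probability at most $e^{-\sqrt n}$ for large $n$.

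Suppose the assertion fails on this event for all choices of constants. Then there is a sequence of instances, indexed by $p\to\infty$, with $n\ge p$ and $\sigma\le1/p$, whose errors exceed

$$p\big(\sigma+e^{-n^{1/9}/p}\big) \tag{9}$$

for every $S$ and $\pi$. All limits below are taken along subsequences.

*Step 1: Convergence.* By Montel's theorem, $\hat G_m\to G'_m$ locally uniformly on the complex neighborhood of $\Omega$. Also $\hat l\to l'$. The second constraint in (3) gives

$$|\hat r^i-\hat r^{i'}|\le C|r^i-r^{i'}|+4B\sigma .$$

The calibration poses become dense. The Arzelà–Ascoli argument therefore yields a Lipschitz map $\Xi:\overline W\to\mathcal M_{l'}\cap\Omega^M$ such that $\hat r^i-\Xi(r^i)\to0$ uniformly over all listed poses in $\overline W$. The first constraint gives $F'\circ\Xi=F$.

By (A2), $\Xi$ is injective, so $\Xi(W)$ is open by invariance of domain. Furthermore,

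$$|F'(\Xi r)-F'(\Xi r')|\ge|r-r'|/B\ge c\,|\Xi r-\Xi r'|,$$

so $F'$ embeds $\Xi(W)$. Theorem 1 applies. After relabeling, $\Xi$ acts on every joint by one similarity $S_0$. Moreover, $G'_m\circ S_0=G_m+b_m^0$ on a neighborhood of $\overline U_m$, with $\sum_mb_m^0=0$.

*Step 2: Alignment.* For $(S,b)$ near $(S_0,b^0)$ with $\sum_mb_m=0$, define $u(S,b)\in X$ by

$$g_m=\hat G_m\circ S-G_m-b_m,\qquad \gamma_{jk}=\tfrac12\big(\hat l_{jk}^{\,2}/|S|^2-l_{jk}^2\big).$$

The maps $(S,b)\mapsto\Pi u(S,b)$ converge in $C^1$. Their limit vanishes at $(S_0,b^0)$, and its derivative there is the invertible parametrization of $X_0$. By the inverse function theorem, one can choose $(S,b)\to(S_0,b^0)$ so that $u=u(S,b)$ satisfies $\Pi u=0$. For this choice, $g_m\to0$ in $C^1$ on a neighborhood of $\overline U_m$.

The functions $g_m$ are holomorphic and uniformly bounded on a fixed complex neighborhood of the convex body $\Omega\cap S_0^{-1}\Omega$, which contains $\overline U_m$. By the Bernstein–Walsh–Siciak theorem [15], such functions are approximated on that body within $Ce^{-cd}$ by polynomials of degree $d$. Hence there is $\tilde u\in X_d$ with

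$$\|u-\tilde u\|\le Ce^{-cd}. \tag{10}$$

*Step 3: Linearization.* For a listed pose $r=r^i\in\mathcal N$, put $v=S^{-1}\hat r^i-r$, which tends to zero uniformly. The bone constraints give

$$(r_j-r_k)\cdot(v_j-v_k)=\gamma_{jk}-\tfrac12|v_j-v_k|^2 .$$

Thus $v=V(r)\gamma+t+O(|v|^2)$ with $t\in T_r$. The first constraint in (3), expanded around $r$, gives

$$\Big|\sum_mg_m(r_m)+\nabla F(r)V(r)\gamma+\nabla F(r)t\Big|\le2\sigma+o(|v|). \tag{11}$$

Since $|t|\le B|\nabla F(r)t|$, it follows that

$$|v|\le C(\sigma+\|u\|). \tag{12}$$

Applying $P(r)$ to the vector in (11) and using (12) gives $|\mathcal Ru(r)|\le C\sigma+o(\|u\|)$. Lemma 6 for $\tilde u$, together with (10) and $\Pi u=0$, now yields

$$\|u\|\le C(\sigma+e^{-cd})+o(\|u\|).$$

The last term is absorbed. By (12), $|v|\le C(\sigma+e^{-cd})$ for all listed poses in $\mathcal N\supset\mathcal K$. This contradicts (9) for large $p$. ∎

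For $M\ge3$, the order $\sigma$ cannot be improved, even when the responses are known. Two poses that differ by $c\sigma$ in one joint angle can produce the same noisy frame.

### C. Source-to-Target Generalization Bound

Let $\mathfrak R_N$ be the expected Rademacher complexity of the loss class $\{\ell_h\}$ on $N$ true source descriptors with their labels.

**Theorem 4.** Let the source and the target share a tree. Let each satisfy (A1)–(A4), with $n$ unlabeled calibration frames. In each domain, suppose that every trial stays in one of finitely many fixed compact connected subsets of its pose region.

For large $n$ and small $\sigma$, with probability at least $1-\delta-Ce^{-cn^{1/3}}$, every $h\in\mathcal H$ satisfies

$$\mathcal L_{\rm tar}(h)\le\widehat{\mathcal L}_{\rm src}(h)+2\mathfrak R_N+B_\ell\sqrt{\frac{\log(1/\delta)}{2N}}+\Delta_{\rm beh}+\Lambda(C_{\rm src}+C_{\rm tar})\big(\sigma+e^{-cn^{1/9}}\big).$$

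The constants $C_{\rm src}$ and $C_{\rm tar}$ each depend on one domain only, and $c$ is the smaller of two such constants.

*Proof.* Apply Theorem 3 to each of the compact sets, and put $\varepsilon=\sigma+e^{-cn^{1/9}}$. Bone lengths are bounded below. Hence, for every trial, $\hat\psi$ is within $C\varepsilon$ of an orthogonally transformed and relabeled copy of $\psi$. Invariance and Lipschitz continuity give

$$|\ell_h(\hat\psi,A)-\ell_h(\psi,A)|\le\Lambda C_{\rm dom}\,\varepsilon,\qquad {\rm dom}\in\{{\rm src},{\rm tar}\}.$$

Consequently,

$$\mathcal L_{\rm tar}(h)\le\mathbb E_{\rm src}\,\ell_h(\psi,A)+\Delta_{\rm beh}+\Lambda C_{\rm tar}\varepsilon .$$

By the Rademacher bound [16, Thm. 3.3], with probability at least $1-\delta$, the source expectation exceeds its sample mean by at most $2\mathfrak R_N+B_\ell\sqrt{\log(1/\delta)/(2N)}$ for all $h$. Replacing $\psi_i$ by $\hat\psi_i$ in that mean costs at most $\Lambda C_{\rm src}\varepsilon$. ∎

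The person, view, and wall terms of [1] persist for any sample size and any noise level. In Theorem 4, the terms that replace them tend to zero as $n\to\infty$ and $\sigma\to0$, apart from the behavioral shift. Labels from one person, one view, and one wall are enough.

## IV. Antenna Configurations and Discussions

### A. Richness of Physical Channels

Consider frequencies $\omega_q=\omega_0+q\Delta$, for $0\le q<N_f$, and responses of the form

$$[G_m(x)]_{j,q}=\varrho_mH_j(\omega_q)\sum_{p\in\mathcal P_j}A_p(x)e^{-i\omega_q\tau_p(x)}. \tag{13}$$

Here $\mathcal P_j$ is the set of propagation paths of channel $j$. The reflectivities $\varrho_m$, the filters $H_j$, and the amplitudes $A_p$ do not vanish. The filter includes the waveform and the attenuation, dispersion, and delay of the wall. After a Fourier transform in fast time, the echo model of [1] with constant reflectivities is the case of one channel and one path.

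**Lemma 7.** A pose is strongly rich under (13) if the following two conditions hold.

(a) In each channel $j$, the $M|\mathcal P_j|$ delays $\tau_p(r_m)$ are distinct modulo $2\pi/\Delta$, and $N_f\ge3M|\mathcal P_j|$.

(b) For each $m$, no nonzero quadratic form vanishes on all the gradients $\nabla\tau_p(r_m)$, taken over all paths of all channels.

*Proof.* A linear relation has the form $\sum_m\mathcal D_mG_m(r_m)=0$, where each $\mathcal D_m$ is a constant-coefficient differential operator of order at most two. In channel $j$, it reads

$$\sum_{m,p}Q_{m,p}(\omega_q)e^{-i\omega_q\tau_p(r_m)}=0,$$

with polynomials $Q_{m,p}$ of degree at most two. By (a), the confluent Vandermonde system has full rank, so all these polynomials vanish.

Suppose $\mathcal D_m\ne0$ has order $k$. The coefficient of $\omega^k$ in $Q_{m,p}$ is a nonzero multiple of the principal symbol of $\mathcal D_m$ at $\nabla\tau_p(r_m)$. This symbol therefore vanishes on all the gradients. Multiply it by the $(2-k)$th power of a coordinate, and take real or imaginary parts. A nonzero quadratic form contradicting (b) is obtained. ∎

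### B. Three Non-Collinear Antennas versus Collinear Arrays

Let the antennas lie outside $\Omega$, and let $d_a(x)$ be the distance from $x$ to antenna $a$. In the *MIMO wall model*, each pair $a\le b$ is a channel of the form (13), with its own unknown filter and a single path:

$$A_{ab}=(d_ad_b)^{-1},\qquad \tau_{ab}=(d_a+d_b)/c_0 .$$

Here $c_0$ is the speed of light. It is assumed that $N_f\ge3M$ and that all delays lie in an interval shorter than $2\pi/\Delta$. A channel is said to have a *collision* at a pose if two joints have the same delay in it.

**Theorem 5.** The following statements hold in the MIMO wall model.

(i) Let there be three non-collinear antennas, with $\Omega$ strictly on one side of their plane. Then (A1) holds for some $B$, and (A3) holds on every $O$. Suppose in addition that the subset sums of the $\varrho_m$ are distinct. Then (A2) holds, for some $B$, on every $O$ whose closure contains no pose with collisions in more than two of the six channels.

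(ii) Let the antennas be collinear, in any number. Let $M\ge3$, and let $\Omega$ contain a ball whose radius exceeds the total bone length. Then there are two targets and a source with the same body and channel, and with $\Delta_{\rm beh}=0$, with the following properties. Each target can be classified without error at small noise. Yet every learner using labeled source data and unlabeled target data has expected error at least $1/2$ on one of them.

*Proof.* (i) The distances extend holomorphically near $\Omega$, which gives (A1). The unit vectors $n_a=\nabla d_a$ form a basis at every point of $\Omega$. By polarization, a quadratic form that vanishes on all the vectors $n_a+n_b$, $a\le b$, is zero. Lemma 7 thus shows that every collision-free pose is rich.

Fix a fiber $\{r_m=x\}$, a channel $(a,b)$, and two joints $j\neq k$. One of them, say $k$, is not on the path from $m$ to the other. Root the tree at $m$. Rotate the bone joining $k$ to its parent, and translate the descendants of $k$ along with it. This keeps $r_m$ and $r_j$ fixed and moves $r_k$ over an open piece of a sphere centered in $\Omega$.

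The level sets of $d_a+d_b$ are spheroids with foci at antennas, so none of them contains such a piece. Each collision set is therefore closed and nowhere dense in the fiber. This proves (A3).

Next, suppose $F(r)=F(r')$. In channel $(a,a)$, the difference is a sum of at most $2M$ exponentials that vanishes at $N_f$ consecutive frequencies. Hence

$$\sum_m\varrho_m\delta_{d_a(r_m)}=\sum_m\varrho_m\delta_{d_a(r'_m)} .$$

Distinct subset sums give $d_a(r_m)=d_a(r'_m)$ for all $m$ and $a$. Three distances determine a point on one side of the antenna plane, so $r=r'$.

If $\nabla F(r)v=0$, the Vandermonde argument gives $(n_a+n_b)\cdot v_m=0$ for every $m$ in every collision-free channel. Any four of these six vectors span $\mathbb R^3$, so $v=0$. Thus $F$ is injective on the compact set $\overline O$ and is an immersion at each of its points. This gives (A2).

(ii) Choose a joint $m$ of degree at least two and a neighbor $k$. Let $\mathfrak f$ reflect the branch at $m$ containing $k$ in the plane through $r_m$ and the antenna line. This involution preserves all bone lengths and all distances to the antennas, and hence the echo. It also commutes with translations along the line.

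Let $\chi(r)$ be the sum of the cosines of all angles between adjacent bones. Let $e_j$ denote the directions of the bones leaving $m$, and let $\mathbf n$ be the unit normal of the mirror. The map $\mathfrak f$ changes $\chi$ by

$$-2(e_k\cdot\mathbf n)\sum_{j\ne k}e_j\cdot\mathbf n,$$

which is generically nonzero. Choose such a pose $r^0$, with $r^0_m$ near the center of the ball. It may also be chosen collision-free, and so that $d_1(r^0_m)$ changes to first order under translation along the line. A small such translation $\mathfrak t$ then changes its echo.

Define the label by a threshold on $\chi$ that separates $r^0$ from $\mathfrak fr^0$. Let $\mu$ be a smooth pose law concentrated near $r^0$, and let each trial hold one pose. The two targets are

$$\tfrac12\mu+\tfrac12\,\mathfrak t\mathfrak f\mu\qquad\text{and}\qquad\tfrac12\,\mathfrak f\mu+\tfrac12\,\mathfrak t\mu ,$$

and the source is the first of them. Translations preserve bone directions, so $\Delta_{\rm beh}=0$. Within each target, the two components have separated echo sets, so error-free classification is possible at small noise.

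Across the targets, corresponding components have identical echo laws and opposite labels. The learner's data have the same law in both cases, and the two error probabilities of any classifier sum to one. ∎

The obstruction in (ii) comes from the symmetry of the propagation geometry, and multipath can break it. Condition (b) of Lemma 7 holds within a single channel if its paths include all round trips through three non-collinear virtual antennas and the joints are off their plane. An antenna and its images in the floor and in one side wall are an example. Theorems 1 and 3 then apply to that single antenna near every pose satisfying (a), without knowledge of the room.

### C. Discussions

The scope of the results is limited in the following ways.

1. The calibration motion must fill an open set of poses. The set may be small, but exactly planar or exactly repeated motions are not covered. Unlabeled target frames are required, so the setting is that of unsupervised adaptation.
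2. Occlusion and multiple scattering between body parts violate (1) and are not covered. The extensions in Theorem 2 are identifiability statements, and no rate is proved for them.
3. The constants in Theorems 3 and 4 come from compactness. They may be large, for example when the bandwidth or the aperture is small. The exponent $1/9$ is not claimed to be optimal.
4. The program (3) is nonconvex. No efficient algorithm and no experimental validation are provided.

## V. Conclusion

In this paper, an articulated body has been shown to calibrate an unknown TWR channel. Under superposition, an embedding condition, and independence of the first two derivatives of the responses, unlabeled echoes from an open set of poses determine those poses up to a similarity. Under (A1)–(A4) and at small noise, the recovery error has been shown to reach the order of the noise after polylogarithmically many frames. The cross-person, cross-view, and cross-wall terms of the target-risk bound have thereby been replaced by a behavioral shift and a calibration error. In the MIMO wall model, three non-collinear antennas have been shown to supply the required independence, while every collinear array leaves an irreducible ambiguity.
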